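\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\e}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\ulR}{\underline{R}}
\newcommand{\ulM}{\underline{M}}
\newcommand{\ulm}{\underline{m}}
\newcommand{\uls}{\underline{\sigma}}
\newcommand{\ula}{\underline{a}}
\newcommand{\ulone}{\underline{1}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\size}[1]{\langle #1\rangle}

\begin{document}
\title{Shift and Concatenate: A Short Proof of the Time-Rate Inner Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
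The time-rate region of a discrete memoryless network describes the rates achievable, with vanishing average error, when each demand has its own decoding deadline. Langberg and Effros bound this region from within using standard capacity regions, one for each phase between consecutive deadlines. In this work, we give a simpler proof of their theorem in its full generality. We add a fresh random cyclic shift to every message in every phase, so that each phase code runs under exactly the conditions for which it was designed. Averaged over the shifts, the success probability is then the product of those of the phase codes. This identity replaces the induction and the union bound of the original proof. The resulting codes are deterministic.
\end{abstract}

\section{Introduction}
\label{sec:intro}
In the usual formulation of communication over a memoryless network, all receivers decode at the end of a common block \cite{EK}. Langberg and Effros \cite{LE} let receiver $v_j$ decode message $m_i$ at its own time $\sigma_{ij}n$, and call the set of achievable pairs of deadlines and rates the \emph{time-rate region}. Their main result \cite[Theorem~4.2]{LE} is an inner bound on this region for an arbitrary discrete memoryless network under the average-error criterion. Informally, one splits the messages into parts and cuts the time axis into phases at the deadlines. Each phase is treated as an ordinary communication problem in which previously decoded parts serve as side-information. If each phase can carry its load, then all deadlines can be met.

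The natural code runs one block code per phase. Its analysis needs some care, because a single message may take part in several phases. First, the error events of different phases are dependent: given that the early phases succeed, the messages need not be uniform, and a later code may lose its average-error guarantee. The proof in \cite{LE} proceeds by an induction that tracks what each node holds and accumulates the error through a union bound. Second, the codes supplied by the definition of capacity may give the same message different alphabet sizes in different phases. This point is left implicit in \cite{LE}.

In this work, we remove both issues with one device. If the code of phase $\lambda$ expects message $m_i$ to take $K_{\lambda i}$ values, we give it the label
\[
(m_i+\bu_{\lambda i}) \bmod K_{\lambda i},
\]
where $\bu_{\lambda i}$ is a fresh uniform shift. The label is uniform whatever the message and whatever happened earlier. It also determines the message whenever $K_{\lambda i}$ is at least the size of the message alphabet. So if the phase codes succeed with probabilities $p_1,\dots,p_\Lambda$, and their alphabets are large enough for the messages they deliver, then the combined scheme succeeds with probability exactly $p_1\cdots p_\Lambda$. Fixing a good value of the shifts completes the proof.

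The phase networks and the idea of concatenating their codes are due to \cite{LE}, and random relabeling of messages is a classical tool. Our contribution is the proof obtained by combining them. It uses no lemma of \cite{LE} and no coding theorem, and it includes all slack and rounding terms.

The paper is organized as follows. Section~\ref{sec:model} sets up the model, and Section~\ref{sec:prior} discusses earlier work. Section~\ref{sec:inner} contains the proof. Section~\ref{sec:example} shows by example that the product formula fails without the shifts, and Section~\ref{sec:conclude} concludes.

\section{Model}
\label{sec:model}
We work in the model of \cite{LE}. Vectors are underlined and random variables are bold. A scalar added to a vector is added to each entry. For a positive integer $K$, let $[K]=\{1,\dots,K\}$ and $\ZZ_K=\{0,\dots,K-1\}$. For real $x$, let
\[
\size{x}=\max\{1,\lfloor 2^x\rfloor\}.
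\]
This function is nondecreasing, and $\size{x}\geq 2^{x-1}$.

\subsection{Network Communication Problem}
Nodes $v_1,\dots,v_\ell$ share a discrete memoryless channel $\cW$. At each time step every node $v_j$ sends a symbol $x_j$ and receives a symbol $y_j$. Given the current inputs, the outputs have law $W(\underline{y}|\underline{x})$, independently of the past.

A \emph{problem} $\cN=(\cW,\ulM,H,S)$ also specifies messages $\ulM=(m_i:i\in[k])$ and binary matrices $H=[h_{ij}]$ and $S=[s_{ij}]\neq 0$. Node $v_j$ \emph{holds} $m_i$ from the start if $h_{ij}=1$, and \emph{requires} $m_i$ if $s_{ij}=1$.

\subsection{Network Code}
In an $(\ulR,n)$ code, $m_i$ takes values in $\ZZ_{\size{R_in}}$. Thus a message of rate zero or less is a constant. The symbol sent by $v_j$ at time $\tau$ is a function of the messages it holds and of the symbols it received before time $\tau$. Its estimates at time $\tau$ may also depend on the symbol received at time $\tau$. All these functions are deterministic.

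Let $\uls=(\sigma_{ij}:s_{ij}=1)$ be a vector of positive \emph{deadlines}. A run of the code \emph{meets} $\uls$ if, for all $(i,j)$ with $s_{ij}=1$, the estimate of $m_i$ at $v_j$ at time $\lfloor\sigma_{ij}n\rfloor$ is correct. Since a node can repeat an estimate, decoding early is always permitted. The code is an $(\e,\uls,\ulR,n)$ \emph{code} if it meets $\uls$ with probability at least $1-\e$ when the messages are independent and uniform.

\subsection{Time-Rate Region}
\begin{definition}[\cite{LE}]
\label{def:region}
The pair $(\uls,\ulR)$ lies in the time-rate region $\cT(\cN)$ if, for all $\e,\delta>0$, problem $\cN$ has an $(\e,\uls+\delta,\ulR-\delta,n)$ code for every sufficiently large $n$. We write $\cR_{\uls}(\cN)=\{\ulR:(\uls,\ulR)\in\cT(\cN)\}$.
\end{definition}

When all deadlines equal $1$, we obtain the standard capacity region $\cR_{\ulone}(\cN)$.

\section{Related Work}
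\label{sec:prior}

\subsection{Decoding Deadlines}
Receiver-dependent decoding times were studied by Shulman and Feder \cite{SF,Shulman} under the name \emph{static broadcasting}. They characterize the achievable tradeoffs for one common message on a broadcast channel. The closest work to ours is \cite{LE}, which treats general networks and contains the only earlier proof of the inner bound that we know. Later work, e.g., \cite{MLJ,NEGP}, considers Gaussian broadcast channels with unequal deadlines at finite blocklength, and does not revisit the general bound.

\subsection{Random Relabeling}
That a uniform shift produces a uniform label, independent of the message, is the principle of the one-time pad \cite{Shannon}, also known as the crypto lemma \cite{Forney}. Randomized encoding is a standard way to relate average and maximal error; see, e.g., Ahlswede \cite{Ahlswede}. Closest to our use, Koetter, Effros, and M\'edard \cite[Appendix~I]{KEM} permute the codeword indices of a channel code at random, and then fix the permutation, so that the code can carry non-uniform messages inside a larger network. We apply this idea independently in each phase.

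One cannot avoid the issue by assuming that the phase codes have small maximal error, since for multi-user channels this can shrink the capacity region \cite{Dueck}.

\section{An Inner Bound on the Time-Rate Region}
\label{sec:inner}
We first prove the bound for an arbitrary problem, with no message splitting. The statement of \cite{LE} is the special case in which that problem has been obtained by splitting the messages of another.

\vspace{2mm}
\noindent{\bf $\bullet$ The phases:}
Fix $\cN$ and $\uls$. Let $\sigma_1<\dots<\sigma_\Lambda$ be the distinct entries of $\uls$, let $\sigma_0=0$, and let $d_\lambda=\sigma_\lambda-\sigma_{\lambda-1}$. Define $\lambda_{ij}$ by $\sigma_{ij}=\sigma_{\lambda_{ij}}$ if $s_{ij}=1$, and set $\lambda_{ij}=\Lambda+1$ otherwise. For $\lambda\in[\Lambda]$, the \emph{phase problem} $\cN_\lambda$ has the channel and messages of $\cN$, and in it
\begin{itemize}
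\item $v_j$ requires $m_i$ if and only if $\lambda_{ij}=\lambda$;
\item $v_j$ holds $m_i$ if and only if $h_{ij}=1$ or $\lambda_{ij}<\lambda$.
\end{itemize}

\begin{theorem}
\label{the:phases}
Let $\ulR$ be a rate vector for $\cN$. For $\lambda\in[\Lambda]$, let $\ulR_\lambda$ be a rate vector that agrees with $\ulR$ on every message required by some node in $\cN_\lambda$. If $\ulR_\lambda/d_\lambda\in\cR_{\ulone}(\cN_\lambda)$ for all $\lambda$, then $\ulR\in\cR_{\uls}(\cN)$.

Moreover, for all $\e,\delta>0$, all sufficiently large $n$, and every joint distribution $P$ of the messages, some $(\ulR-\delta,n)$ code, which may depend on $P$, meets $\uls+\delta$ with probability at least $1-\e$ under $P$.
\end{theorem}

\begin{IEEEproof}
We prove the second claim; the first is the case of uniform $P$. Assume $\e<1$, and set $\eta=\delta/(2\sigma_\Lambda)$ and $n_\lambda=\lfloor d_\lambda n\rfloor$. For large $n$, Definition~\ref{def:region} gives an $(\ulR_\lambda/d_\lambda-\eta,n_\lambda)$ code $\cC_\lambda$ for $\cN_\lambda$ that, on independent uniform messages, decodes correctly after $\lfloor(1+\eta)n_\lambda\rfloor$ steps with probability $p_\lambda\geq(1-\e)^{1/\Lambda}$. Let $K_{\lambda i}$ be the size of its $i$th message alphabet. Two facts hold for large $n$.
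\begin{itemize}
\item[(a)] Together, $\cC_1,\dots,\cC_\lambda$ take at most $(1+\eta)\sigma_\lambda n\leq(\sigma_\lambda+\delta)n$ steps.
\item[(b)] If $m_i$ is required in $\cN_\lambda$, then $K_{\lambda i}\geq\size{(R_i-\delta)n}$, because $(R_i/d_\lambda-\eta)n_\lambda/n$ tends to $R_i-\eta d_\lambda>R_i-\delta$.
\end{itemize}

\emph{The code.} Draw shifts $\bu_{\lambda i}$ uniformly from $\ZZ_{K_{\lambda i}}$, independently of each other and of the messages, and reveal them to all nodes. Run $\cC_1,\dots,\cC_\Lambda$ in turn, each on the symbols received in its own phase. A node that holds $m_i$ in $\cN_\lambda$ has a value for it: the message itself if $h_{ij}=1$, and otherwise an estimate from an earlier phase. It adds $\bu_{\lambda i}$ to this value, modulo $K_{\lambda i}$, and uses the result as the $i$th message of $\cC_\lambda$. A node that requires $m_i$ in $\cN_\lambda$ estimates it by subtracting $\bu_{\lambda i}$, modulo $K_{\lambda i}$, from the output of its decoder. (An estimate outside the alphabet of $m_i$ is reported as $0$ and counted as wrong.) Let $G_\lambda$ be the event that all estimates formed in phase $\lambda$ are correct. By (a), the run meets $\uls+\delta$ whenever $G_1,\dots,G_\Lambda$ all occur.

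\emph{The analysis.} Fix the message values $\ulm$. Condition on any outcome of the earlier phases, including their shifts, in which $G_1,\dots,G_{\lambda-1}$ occur. Then all nodes that hold $m_i$ in $\cN_\lambda$ give $\cC_\lambda$ the same label
\[
\bz_i=(m_i+\bu_{\lambda i})\bmod K_{\lambda i}.
\]
These labels are independent and uniform, since the shifts of phase $\lambda$ have not been used before. As the channel is memoryless, phase $\lambda$ is exactly the experiment that defines $p_\lambda$. By (b), an estimate of $m_i$ is correct if and only if the decoder returns $\bz_i$. So $G_\lambda$ has conditional probability $p_\lambda$, and the chain rule gives
\begin{equation}
\label{eq:product}
\Pr[G_1\cap\dots\cap G_\Lambda\mid\ulm]=p_1\cdots p_\Lambda\geq 1-\e .
\end{equation}
Average \eqref{eq:product} over $\ulm\sim P$. Some value of the shifts does at least as well as this average, and fixing that value gives the required deterministic code.
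\end{IEEEproof}

\vspace{2mm}
\noindent{\bf $\bullet$ The network $\cN_0$:}
We now recall the message splitting of \cite{LE}. Let $\cA_i=[\lambda_{i1}]\times\dots\times[\lambda_{i\ell}]$. The problem $\cN_0$ has channel $\cW$ and one sub-message $m_{(i,\ula)}$ for each $i\in[k]$ and $\ula\in\cA_i$. Node $v_j$ holds $m_{(i,\ula)}$ if $h_{ij}=1$. It requires $m_{(i,\ula)}$ if $a_j\leq\Lambda$, and the deadline is then $\sigma_{a_j}$. Denote the vector of these deadlines by $\uls_0$. Its distinct entries are again $\sigma_1,\dots,\sigma_\Lambda$.

In the $\lambda$th phase problem $\cN_{0,\lambda}$ of $(\cN_0,\uls_0)$, node $v_j$ requires $m_{(i,\ula)}$ when $a_j=\lambda$, and holds it when $h_{ij}=1$ or $a_j<\lambda$. This is precisely the $\lambda$th network in the time-expansion of \cite{LE}. Part (i) below is therefore \cite[Theorem~4.2]{LE}. Part (ii) is the resulting bound for $\cN$, which \cite{LE} derives with the help of its Theorem~4.1.

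\begin{theorem}[Langberg and Effros]
\label{the:LE}
Let $\ulR_0=(R_{(i,\ula)})$ be a rate vector for $\cN_0$. For $\lambda\in[\Lambda]$, let $\ulR_\lambda$ have entry $R_{(i,\ula)}$ if $a_j=\lambda$ for some $j$, and entry $0$ otherwise. Suppose that
\[
\frac{\ulR_\lambda}{\sigma_\lambda-\sigma_{\lambda-1}}\in\cR_{\ulone}(\cN_{0,\lambda})\quad\text{for all }\lambda\in[\Lambda].
\]
Then
\begin{itemize}
\item[(i)] $\ulR_0\in\cR_{\uls_0}(\cN_0)$;
\item[(ii)] $\ulR\in\cR_{\uls}(\cN)$, where $R_i=\sum_{\ula\in\cA_i}R_{(i,\ula)}$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
Part (i) is Theorem~\ref{the:phases} applied to $(\cN_0,\uls_0)$.

For (ii), fix $\e,\delta>0$, and let $q=\max_i|\cA_i|$ and $\delta'=\delta/(2q)$. For $n\geq 2q/\delta$,
\begin{align*}
\prod_{\ula\in\cA_i}\size{(R_{(i,\ula)}-\delta')n}
&\geq\max\{1,2^{(R_i-\delta/2)n-q}\}\\
&\geq\size{(R_i-\delta)n}.
\end{align*}
So we can represent each $m_i$ injectively by a tuple $(m_{(i,\ula)}:\ula\in\cA_i)$ of sub-messages with rates $R_{(i,\ula)}-\delta'$. Apply Theorem~\ref{the:phases} to $\cN_0$ with parameters $\e,\delta'$, taking for $P$ the distribution that independent uniform messages induce on these tuples. A node that holds $m_i$ can compute its tuple. A node $v_j$ that requires $m_i$ has $a_j\leq\lambda_{ij}$ for all $\ula\in\cA_i$, so in a successful run it has the whole tuple, and hence $m_i$, by time $(\sigma_{ij}+\delta)n$. This is an $(\e,\uls+\delta,\ulR-\delta,n)$ code for $\cN$.
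\end{IEEEproof}

\begin{remark}
The proof in \cite{LE} rescales the phase codes to a common blocklength, concatenates them, and then establishes an invariant on the knowledge of the nodes through a base case, an inductive step, and a union bound. Of these steps we keep only the concatenation. In exchange, we add the shifts and one averaging step.

The shifts also settle the rounding. Shrinking a message alphabet carelessly can increase the average error of a code, so without them a further argument is needed to give each message the same alphabet in all phases. Here the inequality in (b) is enough. Messages that are not required in a phase need no separate treatment either, since the labels are defined for every $K_{\lambda i}$, including $K_{\lambda i}=1$.
\end{remark}

\section{Equation~\eqref{eq:product} Fails Without Shifts}
\label{sec:example}
To see what the shifts accomplish, let $2\leq\Lambda\leq K$ and consider a source that holds one uniform message $m\in\ZZ_K$. In each step it can broadcast one symbol of $\ZZ_K$ noiselessly to receivers $t_1,\dots,t_\Lambda$, and $t_\lambda$ must decode $m$ after step $\lambda$. In the one-step code $\cC_\lambda$, the source sends its message. Receiver $t_\lambda$ outputs the symbol it receives, except that it outputs a wrong value when that symbol is $\lambda-1$. Thus $p_\lambda=1-1/K$.

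Without shifts, the error events of the phases are disjoint. Given success in the earlier phases, phase $\lambda$ fails with probability $1/(K-\lambda+1)$, which exceeds the error probability of $\cC_\lambda$ for $\lambda\geq2$. The overall success probability is $1-\Lambda/K$. The union bound used in \cite{LE} therefore holds with equality, and for $\Lambda=K$ the concatenated code never succeeds.

With shifts, the same phase codes succeed with probability $(1-1/K)^\Lambda$, which is at least $1/4$ even for $\Lambda=K$.

\section{Conclusions}
\label{sec:conclude}
We have reproved the inner bound of Langberg and Effros by shifting the message labels independently in each phase, which reduces the error analysis to the product formula \eqref{eq:product}. The region obtained is the same as theirs, and so it is not tight in general \cite[Section~V]{LE}. Our codes, like theirs, carry only messages and their estimates from one phase to the next. It would be interesting to find an equally short argument for schemes that also retain undecoded channel outputs, as static broadcasting does.

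\end{document}
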